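# Support vector machines select the Bayes variables exactly when the covariates have linear regressions

Claude

*Autonomous unpublished manuscript*

**Summary.** Variable selection theory for the support vector machine (SVM) takes as its true model the support of the population hinge loss minimizer. We ask for which covariate distributions this is the set of variables used by the Bayes rule. For smooth densities with an exponential moment, we prove that the two sets agree in every probit model with a non-constant SVM if and only if each covariate has a linear regression on the others. Among positive densities with finite variance, the SVM slope is proportional to the Bayes slope in every probit model if and only if the covariates are elliptical. Any single link may replace the probit in this statement. Ellipticity is also necessary in the location model of discriminant analysis. Finally, we show that the error in direction decays like the fourth power of the noise level, and we find its leading coefficient.

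*Keywords*: Bayes rule; Elliptical distribution; Fisher consistency; Hinge loss; Linearity condition; Variable selection

## 1. Introduction

A sparse classifier is often read as a list of the covariates that matter. For the linear SVM, Zhang *et al.* (2016) supported this reading by proving an oracle property for non-convex penalties in diverging dimensions. Their oracle knows the support of the population hinge loss minimizer, which we call the *target*. They verified that the target gives the Bayes rule for two equally likely normal classes with a common covariance, and noted that the two may differ otherwise. Their other leading example is the probit model with sub-Gaussian covariates. In that model the relevant variables are unambiguous, so we can ask whether the oracle has the right list.

Sufficient conditions are well known. Over all measurable functions, the hinge loss is minimized by the Bayes rule (Lin, 2002). For linear functions, Ruud (1983) and Li and Duan (1989) showed that a misspecified fit recovers the slope up to scale if the covariates have a linear regression on the true index. This *linearity condition* holds in all directions for elliptical covariates and essentially only for them (Eaton, 1986). It was applied to the hinge loss by Li *et al.* (2011) and Chang *et al.* (2026).

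Much less is known about necessity. At a single parameter value the condition need not be necessary, as Chang *et al.* (2025) pointed out. For least squares, Duan and Li (1991) related the worst bias over arbitrary links to the non-linearity of the regression. Long and Servedio (2010), Awasthi *et al.* (2015) and Ji *et al.* (2022) constructed particular distributions on which convex losses fail. To our knowledge, no earlier result identifies the covariate distributions for which the SVM is correct throughout one given parametric model.

In this paper we identify them, for the selected variables (theorem 1), for the direction of the classifier (theorem 2) and in the location model (theorem 3). The proofs reverse the usual calculation: we prescribe the two margin hyperplanes and find a model that produces them. The kink of the hinge loss then turns correctness of the SVM into identities between integrals over half-spaces, and we show that only linear regressions satisfy these identities. Theorem 4 measures the error when linearity fails. It covers other convex losses and also yields a converse to Ruud's theorem for logistic regression on probit data.

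Section 2 defines the target. Section 3 contains the characterizations and Section 4 studies the size of the error. Examples are given in Section 5, followed by a discussion in Section 6. Proofs are in Appendix A.

## 2. The target of the linear support vector machine

Let $Y\in\{1,-1\}$, let $X\in\mathbb R^p$ with $p\ge2$, and write $\eta(x)=\Pr(Y=1\mid X=x)$. Fix $w\in(0,1)$, and put $W=w$ if $Y=1$ and $W=1-w$ otherwise. A target is an affine function $f(x)=\alpha+\beta^{\rm T}x$ that minimizes
$$L(f)=E[W\{1-Yf(X)\}_+].$$
Define the residual
$$r_f=w\eta\, I(f<1)-(1-w)(1-\eta)\,I(f>-1).\tag{1}$$
The next lemma collects standard facts; compare Koo *et al.* (2008) and Li and Duan (1989).

**Lemma 1.** Suppose that $X$ has a positive density, $E\|X\|<\infty$ and $0<\eta<1$. Let $U$ be an affine image of $X$.

(a) A target exists. Either it is unique or all targets are constant.

(b) A non-constant $f$ is the target if and only if $E(r_f)=0$ and $E(r_fX)=0$.

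(c) If $\eta$ is a function of $U$ and $E(X\mid U)$ is affine, then every target is a function of $U$.

(d) Suppose that every target is a function of $U$. If a non-constant affine function $f$ of $U$ satisfies $E(r_f)=0$ and $E(r_fU)=0$, then $E(r_fX)=0$.

Thus the slope $\beta_0$ of the target is well defined. The true model of Zhang *et al.* (2016) is $A=\{j:\beta_{0j}\ne0\}$. Their estimator minimizes the empirical hinge loss plus $\sum_jp_{\lambda_n}(|\beta_j|)$, where $0\le p'_{\lambda_n}\le\lambda_n$. It is computed by local linear approximation (LLA), which solves a sequence of weighted $L_1$-problems with weights at most $\lambda_n$. A wrong variable in $A$ cannot be removed by choosing another local minimizer.

**Proposition 1.** In the setting of lemma 1, let $p$ be fixed, $\beta_0\neq0$ and $\lambda_n\to0$. Almost surely, all local minimizers of the penalized objective and all LLA updates converge uniformly to the target. In particular, they eventually select every variable in $A$.

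Except in Section 3.4, the labels follow the model
$$\eta(x)=G(\theta_0+\theta^{\rm T}x),\tag{2}$$
where the link $G$ and the law of $X$ are fixed and only $(\theta_0,\theta)$ varies. The Bayes rule is linear with slope $\theta$, so it uses the variables $\{j:\theta_j\ne0\}$.

## 3. Agreement with the Bayes rule

### 3.1. Regularity conditions

*Condition 1.* $X$ has a positive density $g$ on $\mathbb R^p$, and $E\|X\|<\infty$.

*Condition 2.* $G$ is a continuous, strictly increasing distribution function on $\mathbb R$.

*Condition 3.* The density $g$ is infinitely differentiable, each ratio $|\partial^\nu g|/g$ is bounded by a polynomial, and $E\exp(c\|X\|)<\infty$ for some $c>0$.

*Condition 4.* $G$ is real analytic, $G'>0$, and each derivative of $G$ is bounded.

*Remark 1.* The probit and logit links satisfy conditions 2 and 4. Finite mixtures of non-singular normal distributions satisfy conditions 1 and 3. Under condition 3, every derivative of $g$ is integrable against every polynomial, so $g$ is a Schwartz function by the Sobolev embedding theorem.

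### 3.2. The selected variables

**Theorem 1.** Assume conditions 1–4, and let $S$ be a non-empty proper subset of $\{1,\dots,p\}$. The following are equivalent.

(a) $A\subseteq S$ in every model (2) in which $\theta$ is supported on $S$.

(b) $E(X_j\mid X_S)$ is affine in $X_S$ for every $j\notin S$.

The new implication is from (a) to (b). If one irrelevant covariate has a non-linear regression on the relevant ones, then in some probit model the oracle itself includes an irrelevant variable. Linearity also rules out omissions and wrong signs.

**Corollary 1.** Assume conditions 1–4. The following are equivalent.

(a) In every model (2), $\theta_j=0$ implies $\beta_{0j}=0$.

(b) In every model (2) with $\beta_0\ne0$, $\operatorname{sgn}(\beta_{0j})=\operatorname{sgn}(\theta_j)$ for all $j$.

(c) For every $j$, the regression of $X_j$ on the remaining covariates is affine.

### 3.3. The direction of the classifier

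For the direction we need no smoothness and only a first moment.

**Theorem 2.** Assume conditions 1 and 2, and fix $u\ne0$. The following are equivalent.

(a) $\beta_0$ is a multiple of $u$ in every model (2) with $\theta_0\in\mathbb R$ and $\theta=\sigma u$, $\sigma>0$.

(b) $E(X\mid u^{\rm T}X)$ is affine in $u^{\rm T}X$.

Eaton (1986) proved that an integrable vector $X$ is spherical if and only if $E(v^{\rm T}X\mid u^{\rm T}X)=0$ whenever $v^{\rm T}u=0$ and $u\neq0$. Applying this after standardization gives the following result.

**Corollary 2.** Assume conditions 1 and 2 and $E\|X\|^2<\infty$. Then $\beta_0$ is a multiple of $\theta$ in every model (2) if and only if $X$ is elliptical.

### 3.4. The location model

Now let $w=\Pr(Y=1)=\frac12$ and $X=\mu_Y+Z$, where $Z$ is independent of $Y$. The unrestricted Bayes rule may be non-linear. Following Zhang *et al.* (2016), we compare the SVM with the linear rules of smallest misclassification probability.

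*Condition 5.* $Z$ has a positive continuous density bounded by a multiple of $(1+\|z\|)^{-p-3}$. The density of each projection $u^{\rm T}Z$, $u\neq0$, increases strictly up to a mode and decreases strictly after it.

**Theorem 3.** Assume condition 5. The sign of the target is a best linear rule for all $\mu_1\ne\mu_{-1}$ if and only if $Z$ is elliptical.

No symmetry of $Z$ is assumed. Within this class, the normal calculation of Zhang *et al.* (2016) therefore extends to elliptical noise and no further.

## 4. Size of the error

Without restrictions on the covariates, the target can be unrelated to $\theta$.

**Proposition 2.** Assume condition 2. Let $\theta$ and $\beta$ be linearly independent, and let $\theta_0,\alpha\in\mathbb R$. There is a finite normal mixture for $X$ under which model (2) has target $\alpha+\beta^{\rm T}x$.

In particular, $A$ can be non-empty and disjoint from the support of $\theta$ in a probit model with sub-Gaussian covariates of full support.

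For a fixed smooth design, however, the error vanishes quickly as the signal grows. We show this for every loss of the form $v\mapsto E(K-v)_+$, where $K$ is a random variable with $E(K^4)<\infty$ and $\Pr(K>0)>0$. The hinge loss has $K=1$, and the logistic loss has a standard logistic $K$.

Let $w=\frac12$. Let $\xi\sim G$ be independent of $K$ and symmetric about 0, with $E(\xi^4)<\infty$. Define $\kappa>0$ and $C$ by
$$E(\kappa^2K^2-\xi^2\mid \xi<\kappa K)=0,\qquad C=\tfrac1{24}E(\kappa^4K^4-\xi^4\mid\xi<\kappa K).\tag{3}$$
Fix $u$ with $u_1\ne0$, and write $T=u^{\rm T}X$ and $R=(X_2,\dots,X_p)^{\rm T}$. Let $g_T$ be the density of $T$, and put $m(t)=E(R\mid T=t)$ and $V(t)=\operatorname{cov}(R\mid T=t)$.

**Theorem 4.** Assume conditions 1–3, fix $c\in\mathbb R$, and let $\eta=G\{\sigma(T-c)\}$. For large $\sigma$, the expected loss has a unique affine minimizer
$$\sigma\kappa_\sigma^{-1}(T-c+\zeta_{0\sigma}+\zeta_\sigma^{\rm T}R).$$
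As $\sigma\to\infty$, we have $\kappa_\sigma\to\kappa$, $\zeta_{0\sigma}=O(\sigma^{-4})$ and
$$\sigma^4\zeta_\sigma\to C\,V(c)^{-1}\frac{(g_T^3m'')'(c)}{g_T(c)^3}.\tag{4}$$
If $C\ne0$, this limit vanishes for every $c$ if and only if $m$ is affine.

For the hinge loss, $C=-\operatorname{var}(\xi^2\mid\xi<\kappa)/24$, which is never zero. Hence, for a given $u$, either the SVM slope is a multiple of $u$ at all signal strengths, or for some $c$ its angle with $u$ has exact order $\sigma^{-4}$.

With the probit link, the hinge loss has $\kappa\approx0.84$ and $C=-\kappa^2/12$, whereas the logistic loss has $C=1/20$. The two methods therefore err in opposite directions. It also follows that, under conditions 1 and 3, logistic regression recovers all probit slopes up to scale only for elliptical covariates.

*Remark 2.* The Bayes error has order $\sigma^{-1}$. The fitted and Bayes rules can differ only where $|T-c|\le|\zeta_{0\sigma}+\zeta_\sigma^{\rm T}R|$. If $G$ is Lipschitz, integrating $|2\eta-1|$ over this set shows that the excess misclassification probability is $O(\sigma^{-7})$. For comparison, Ji *et al.* (2022) allow arbitrary labels and bound the angle for logistic regression by the first power of the optimal error, up to logarithmic factors.

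## 5. Examples

(a) *Independent covariates.* Under conditions 1–4, a non-constant target always has the correct support and signs. Its direction is wrong in some model unless the covariates are all normal, since otherwise they are not elliptical.

(b) *A hidden batch effect.* Let $X$ be an equal mixture of $N(\nu,I)$ and $N(-\nu,I)$. Then $E(X_j\mid X_S)=\nu_j\tanh(\nu_S^{\rm T}X_S)$ for $j\notin S$. If the batch shifts variables both inside and outside $S$, then in some probit model on $S$ the penalized SVM eventually selects a variable outside $S$. This happens although the label is independent of the batch given $X_S$.

(c) *A quadratic covariate.* Let $X_1\sim N(0,1)$, $X_2\mid X_1\sim N(X_1^2,\tau^2)$ and $\eta=\Phi\{\sigma(X_1-c)\}$ with $c\neq0$. By (4), the irrelevant variable has coefficient $\beta_{02}\sim\kappa c/(2\tau^2\sigma^3)$.

(d) *Condition 3 cannot be dropped from theorem 1.* Stable laws distinguish simple from multiple linear regression; see Hardin (1982). Let $X=(Z_1+Z_3,Z_2+Z_3,Z_3)$, where the $Z_i$ are independent standard symmetric stable variables of index $a\in(1,2)$. Its characteristic function is $e^{-H}$, with
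$$H(t)=|t_1|^a+|t_2|^a+|t_1+t_2+t_3|^a.$$
Since $\nabla H(su)$ is a multiple of $\nabla H(u)$, each $E(X\mid u^{\rm T}X)$ is linear. By theorem 2, the target never includes an irrelevant variable. However, $E(X_3\mid X_1,X_2)$ is not affine, because $\partial_3H$ is not a linear combination of $\partial_1H$ and $\partial_2H$ on $\{t_3=0\}$.

## 6. Discussion

An oracle property says that a penalized SVM finds $A$. Corollary 1 says when $A$ is guaranteed to be the set of relevant variables. Its criterion concerns the covariates alone, so it can be examined without labels, and it is the same for every weight $w$. Both simulation models of Zhang *et al.* (2016) are built from normal distributions and fall on the favourable side of our characterizations.

Some questions remain open. Theorem 1 does not bound the spurious coefficients from below, and theorem 4 does so only for strong signals. We do not know whether a finite variance could replace the exponential moment in theorem 1. Discrete covariates are not covered.

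## Appendix A

### A.1. Proofs of lemma 1 and proposition 1

The convex function $L$ has recession function $E[W\{-Yf(X)\}_+]$, which is positive for $f\ne0$. Hence a target exists.

Let $f_0$ and $f_1$ be targets. Equality in the convexity inequality gives $(1-yf_0)(1-yf_1)\ge0$ everywhere, for $y=\pm1$. If $f_0$ is non-constant, this forces $1-f_1=c(1-f_0)$ and $1+f_1=c'(1+f_0)$ for some constants. Adding these equations gives $c=c'=1$, which proves (a).

At a non-constant $f$ we have $\Pr\{f(X)=\pm1\}=0$, so $L$ is differentiable with gradient $-E\{r_f(1,X)\}$. This proves (b). In (c), Jensen's inequality shows that replacing a target $f$ by $E\{f(X)\mid U\}$ does not increase $L$, and (a) applies. In (d), $f$ minimizes $L$ over a class that contains a target, so it is a target and (b) applies.

For proposition 1, write $b=(\alpha,\beta)$, let $b_0$ be the target and let $L_n$ be the empirical loss. Each point $b$ in the statement locally minimizes $L_n$ plus a $\lambda_n\sqrt p$-Lipschitz function. Taking the directional derivative towards $b_0$ and using convexity gives
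$$L_n(b)-L_n(b_0)\le\lambda_n\sqrt p\,\|b-b_0\|.$$
Almost surely $L_n\to L$ uniformly on compact sets. So, for each $\rho>0$, there is $c>0$ such that eventually $L_n(b)-L_n(b_0)\ge c\|b-b_0\|$ when $\|b-b_0\|=\rho$. By convexity the same holds when $\|b-b_0\|\ge\rho$. The two bounds are incompatible once $\lambda_n\sqrt p<c$. ∎

### A.2. Proof of theorem 1

Lemma 1(c) shows that (b) implies (a). Assume (a), and fix $j\notin S$.

Standardize $X_S$ to a vector $U$ with mean 0 and identity covariance, and use $(U,X_{S^c})$ as co-ordinates. Put $\bar U=(1,U)$. Let $e$ be the least squares residual of $X_j$ on $\bar U$. It is an affine function of $X$ with $E(e\bar U)=0$. We suppose that $E(e\mid U)$ is not almost surely zero and derive a contradiction.

Let $G(t_*)=1-w$. Parameterize the models on $S$ by $\eta_\vartheta=G(t_*+\vartheta^{\rm T}\bar U)$, and put $\Gamma(\vartheta)=E(\eta_\vartheta e)$. The Taylor terms of $\Gamma$ at 0 are
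$$G^{(l)}(t_*)\,E\{e(\vartheta^{\rm T}\bar U)^l\}/l!.$$
Since $G$ is analytic and not a polynomial, infinitely many $G^{(l)}(t_*)$ are non-zero. If all the Taylor terms vanished, $e$ would therefore be orthogonal to all polynomials in $U$. The function $t\mapsto E\{e\exp({\rm i}t^{\rm T}U)\}$, which is analytic by condition 3, would then vanish, giving $E(e\mid U)=0$.

Hence $\Gamma$ has a first non-zero Taylor term $P$. It is a homogeneous polynomial of some degree $d\ge2$.

*Step 1: integrals over remote half-spaces.* Let $\mathcal T$ be the class of smooth functions that, together with all their derivatives, have polynomial growth. For $\psi\in\mathcal T$, write
$$T=u^{\rm T}U,\qquad N_\psi(u,b)=E\{\psi\, I(T>b)\},\qquad\varepsilon=\varepsilon(u,b)=\Pr(T>b).$$
We write $O^*(\varepsilon^\gamma)$ for a quantity that is $O(\varepsilon^{\gamma-\delta})$ for every $\delta>0$, uniformly over unit vectors $u$, as $b\to\infty$. Let $\mathcal O_\gamma$ be the class of smooth functions of $(u,b)$ whose partial derivatives of all orders, including order zero, are $O^*(\varepsilon^\gamma)$. Then $\mathcal O_\gamma\mathcal O_{\gamma'}\subseteq\mathcal O_{\gamma+\gamma'}$.

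Since $\psi g$ is a Schwartz function, $N_\psi$ is smooth. It satisfies the standard Radon transform identities (see Helgason (1999))
$$\partial_bN_\psi=\|u\|^{-2}\sum_iu_iN_{\partial_i(\psi g)/g},\qquad\partial_{u_i}N_\psi=-\partial_bN_{U_i\psi}.\tag{5}$$
Hölder's inequality gives $N_\psi=O^*(\varepsilon)$, and $\partial_i(\psi g)/g\in\mathcal T$ by condition 3. Iterating (5) shows that $N_\psi\in\mathcal O_1$. The bounds are uniform over families of $\psi$ that have common polynomial bounds on each derivative.

For $\gamma\geq1$, we also have
$$N_\psi\in\mathcal O_\gamma\quad\Longrightarrow\quad N_{U_i\psi}\in\mathcal O_\gamma.\tag{6}$$
Indeed, (5) gives $\partial^\nu N_{U_i\psi}(u,b)=\int_b^\infty\partial^\nu\partial_{u_i}N_\psi(u,t)\,{\rm d}t$. For small $\delta$,
$$\int_b^\infty\varepsilon(u,t)^{\gamma-\delta}\,{\rm d}t\le\varepsilon(u,b)^{\gamma-2\delta}\int_0^\infty\varepsilon(u,t)^\delta\,{\rm d}t,$$
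and the last integral is uniformly bounded because of the exponential moment.

*Step 2: a model with prescribed margins.* Take $-\infty\le a<b$ with $\varepsilon_-=\Pr(T<a)\le\varepsilon$. For margins at $T=a$ and $T=b$, the residual (1) is almost surely
$$r=\eta_\vartheta-(1-w)-w\eta_\vartheta I(T>b)+(1-w)(1-\eta_\vartheta)I(T<a).$$
Put $c_*=w(1-w)/G'(t_*)$, and define
$$x_+=E(U\mid T>b),\quad x_-=E(U\mid T<a),\quad y_+=c_*\varepsilon(1,x_+),\quad y_-=c_*\varepsilon_-(1,x_-),$$
with $y_-=0$ if $a=-\infty$.

The map $\vartheta\mapsto E(r\bar U)$ equals $-G'(t_*)(y_+-y_-)=O^*(\varepsilon)$ at 0. Its Jacobian is $G'(t_*)I+O(\|\vartheta\|)+O^*(\varepsilon)$. For small $\varepsilon$, the contraction principle gives a unique zero in a fixed small ball. This zero is continuous in $a$, including at $a=-\infty$, and satisfies
$$\vartheta=y_+-y_-+O^*(\varepsilon^2).\tag{7}$$
For finite $a$, assumption (a) and lemma 1(d), with $f=(2T-a-b)/(b-a)$, give $E(re)=0$. That is,
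$$\Gamma(\vartheta)=wE\{\eta_\vartheta e\,I(T>b)\}-(1-w)E\{(1-\eta_\vartheta)e\,I(T<a)\}.\tag{8}$$
By continuity, (8) also holds for $a=-\infty$.

Denote the zero for $a=-\infty$ by $\vartheta_+(u,b)$. It solves
$$E[\{\eta_\vartheta-(1-w)\}\bar U]=wN_{\eta_\vartheta\bar U}(u,b).$$
All derivatives of the right-hand side in $(\vartheta,u,b)$ are $O^*(\varepsilon)$ by step 1. Differentiate this equation repeatedly in $(u,b)$. The highest derivative of $\vartheta_+$ is multiplied by the Jacobian, which has a bounded inverse. Every other term contains either a derivative of the right-hand side or a lower derivative of $\vartheta_+$. By induction, $\vartheta_+\in\mathcal O_1$.

*Step 3: $e$ has very small integrals over remote half-spaces.* Write
$$G(t_*+s)=1-w+\sum_{l=1}^{d-1}c_ls^l+s^d\rho(s),\tag{9}$$
where $\rho$ and all its derivatives are bounded. Equation (8) with $a=-\infty$ becomes
$$\begin{aligned}w(1-w)N_e={}&\Gamma(\vartheta_+)-w\sum_{l=1}^{d-1}c_lE\{(\vartheta_+^{\rm T}\bar U)^le\,I(T>b)\}\\&-wE\{(\vartheta_+^{\rm T}\bar U)^d\rho(\vartheta_+^{\rm T}\bar U)e\,I(T>b)\}.\end{aligned}$$
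The first term on the right is in $\mathcal O_d$, since $\Gamma$ vanishes to order $d$. The last term is in $\mathcal O_{d+1}$. If $N_e\in\mathcal O_\gamma$, the sum is in $\mathcal O_{\gamma+1}$ by (6).

Starting from $\gamma=1$, we obtain $N_e\in\mathcal O_d$. By (6), $N_{qe}\in\mathcal O_d$ for every polynomial $q$ in $U$.

*Step 4: interaction of the two margins.* Choose $a$ so that $\varepsilon_-$ is either $\varepsilon^{3/2}$ or $\varepsilon^{3/2}/2$. By (9) and step 3, the first term on the right of (8) is $w(1-w)N_e+O^*(\varepsilon^{d+1})$. This holds both for $\vartheta$ and for $\vartheta_+$.

Step 3, applied at $(-u,-a)$, shows that the second term is $O^*(\varepsilon_-^d)+O^*(\varepsilon^{d+1})$. This is $O^*(\varepsilon^{d+1})$ because $d\ge2$. Hence $\Gamma(\vartheta)-\Gamma(\vartheta_+)=O^*(\varepsilon^{d+1})$, and (7) gives
$$P(y_+-y_-)-P(y_+)=O^*(\varepsilon^{d+1}).$$
The terms of degree at least 2 in $y_-$ are also $O^*(\varepsilon^{d+1})$, so the same bound holds for $\nabla P(y_+)^{\rm T}y_-$. Put $P_1(x)=P(1,x)$. Dividing by $\varepsilon^{d-1}\varepsilon_-$ and using Euler's identity, we obtain
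$$d\,P_1(x_+)+\nabla P_1(x_+)^{\rm T}(x_--x_+)=O^*(\varepsilon^{1/2}).\tag{10}$$

*Step 5: choice of the half-space.* We use the zonoid regions of Koshevoy and Mosler (1997),
$$D_s=\bigl\{E\{U\chi(U)\}/s:\ 0\le\chi\le1,\ E\chi(U)=s\bigr\},\qquad0<s\le1.$$
They are compact and convex, and $D_1=\{0\}$. By the Neyman–Pearson lemma, the unique maximizer of $u^{\rm T}x$ over $D_s$ is $E(U\mid T>b)$, where $\Pr(T>b)=s$. It follows that $D_s$ varies continuously and increases to the whole space as $s\downarrow0$.

The polynomial $P_1$ is non-zero, and $P_1(0)=0$ because $E(e)=0$. It is therefore unbounded. Let $x$ maximize $|P_1|$ over $D_s$, and let $\varepsilon\ge s$ be the largest level with $x\in D_\varepsilon$. As $s\to0$ we have $|P_1(x)|\to\infty$, and hence $\varepsilon\to0$.

The point $x$ lies on the boundary of $D_\varepsilon$ and maximizes $|P_1|$ over it. So there is a unit outer normal $u$ at $x$ with $\nabla P_1(x)=\lambda u$ for some real $\lambda$. For this $u$ and $\varepsilon$ we have $x=x_+$, and (10) reads
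$$d\,P_1(x_+)+\lambda u^{\rm T}(x_--x_+)=O^*(\varepsilon^{1/2})\tag{11}$$
for both choices of $\varepsilon_-$.

Let $q(s)$ be the upper $s$-quantile of $-T$. Since $N_1\in\mathcal O_1$, the density of $-T$ at $q(s)$ is $O^*(s)$. Thus $q(s/2)-q(s)\ge c_\delta s^\delta$ for every $\delta>0$ and small $s$. Because $-u^{\rm T}x_-=\int_0^1q(\varepsilon_-v)\,{\rm d}v$, the two values of $u^{\rm T}x_-$ differ by at least $c'_\delta\varepsilon^\delta$, for every $\delta>0$.

Subtracting the two versions of (11) gives $\lambda=O^*(\varepsilon^{1/2})$. Since $x_\pm=O^*(1)$, equation (11) now gives $P_1(x_+)\to0$. This contradicts $|P_1(x_+)|\to\infty$. ∎

### A.3. Proof of corollary 1

Theorem 1, applied to the sets of size $p-1$, shows that (a) and (c) are equivalent. Clearly (b) implies (a).

Assume (c) and $\beta_0\ne0$. The case $\theta_j=0$ is covered by (a). Suppose that $\theta_j>0$ and $\beta_{0j}\le0$. Then both terms of (1), with their signs, are non-decreasing in $x_j$, and their sum is strictly increasing. The function $e=X_j-E(X_j\mid X_{-j})$ is affine, so lemma 1(b) gives
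$$0=E(r_fe)=E\{\operatorname{cov}(r_f,X_j\mid X_{-j})\}>0,$$
which is impossible. The case $\theta_j<0$ is symmetric. ∎

### A.4. Proof of theorem 2

Lemma 1(c) shows that (b) implies (a). Assume (a). Let $T=u^{\rm T}X$ have distribution function $F$, fix $j$, and put $m(t)=E(X_j\mid T=t)$.

*Step 1: every pair of margins occurs.* Let $-\infty\le a<b\le\infty$, with at least one of $a$ and $b$ finite. We claim that there is $\eta(t)=G(\theta_0+\sigma t)$, with $\sigma>0$, such that
$$r(t)=w\eta(t)I(t<b)-(1-w)\{1-\eta(t)\}I(t>a)$$
satisfies
$$E\{r(T)\}=E\{r(T)T\}=E\{r(T)m(T)\}=0.\tag{12}$$
We use the following compactness property. Any sequence of functions $\eta$ of this form has a subsequence that converges almost everywhere to a function of the same form, a constant, or a step $I(t>c)$. If $\sigma\to\infty$, the limit is 0, 1 or a step.

First let $a$ and $b$ be finite. For each $\sigma\ge0$, $E(r)$ is strictly increasing in $\theta_0$ and changes sign. Its root $\theta_0(\sigma)$ is continuous in $\sigma$. At $\sigma=0$, $E(rT)$ is a positive multiple of $E(T\mid T<b)-E(T\mid T>a)<0$.

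As $\sigma\to\infty$, the limits 0 and 1 are excluded by $E(r)=0$. For a step limit, $r(t)(t-c)$ is non-negative and not almost everywhere zero, so $E(rT)=E\{r(T-c)\}>0$. Hence $E(rT)=0$ at some $\sigma>0$. Lemma 1(d) gives the third equation in (12).

Now let $a\to-\infty$ with $b$ fixed, and pass to a subsequential limit of the functions $\eta$. Equations (12) persist by dominated convergence. The limits 0, 1 and a step are excluded as before. Any other constant would give $E(T\mid T<b)=E(T)$, which is false. This proves the claim for $a=-\infty$. The case $b=\infty$ is symmetric.

*Step 2: a maximum principle.* For integrable $h$, put $M_h(t)=E\{h(T)I(T\le t)\}$, which is continuous on $[-\infty,\infty]$. Let $\omega(t)=wI(t<b)+(1-w)I(t>a)$, which is positive. Integration by parts gives $E\{r(T)h(T)\}=J(M_h)$, where
$$J(M)=w\eta(b)M(b)+(1-w)\{1-\eta(a)\}M(a)-\int M\omega\,{\rm d}\eta.$$
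The functional $J$ annihilates constants. By (12), it also annihilates $F$ and $M_h$ for every $h(t)=m(t)-c_0-c_1t$.

Choose $c_0$ and $c_1$ so that $M_h(0)=M_h(\infty)=0$. This is possible since $E(T\mid T\le0)\ne E(T\mid T>0)$. The continuous function $H=M_h\circ F^{-1}$ on $[0,1]$ then vanishes at $0$, $F(0)$ and $1$.

Suppose that $H$ is not concave. Its least concave majorant then supplies an affine function $\ell\ge H$ and points $a<b$ such that $\ell=H$ at $F(a)$ and $F(b)$, with $\ell>H$ in between. We cannot have $(a,b)=(-\infty,\infty)$, because then $\ell=0$ whereas $H\{F(0)\}=0$. Step 1 therefore applies to this pair, and
$$0=J(M_h-\ell\circ F)=\int(\ell\circ F-M_h)\,\omega\,{\rm d}\eta>0.$$
This contradiction shows that $H$ is concave. The same argument applies to $-H$, so $H=0$. Thus $h(T)=0$ almost surely. ∎

### A.5. Proof of theorem 3

Suppose that $Z$ is elliptical. After an affine change of co-ordinates, $Z$ is spherical and $\mu_{\pm1}=\pm\mu$. Let $F$ be the distribution function of $Z_1$. For $\|v\|=1$, the rule $\operatorname{sgn}(v^{\rm T}x-c)$ has error
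$$\tfrac12\{1-F(c+v^{\rm T}\mu)+F(c-v^{\rm T}\mu)\}.$$
By symmetry and unimodality, this is smallest at $c=0$ and $v=\mu/\|\mu\|$.

Constants have $L\ge L(0)=\frac12$, and $L(t\mu^{\rm T}x)$ has a negative derivative at $t=0$. The target is therefore non-constant and unique. It is invariant under orthogonal maps fixing $\mu$ and under $f(x)\mapsto-f(-x)$, so it equals $t\mu^{\rm T}x$. Finally $t>0$, because $L(t\mu^{\rm T}x)\ge(1-t\|\mu\|^2)/2$.

Conversely, suppose that the target always gives a best linear rule. Fix a unit vector $u$. Let $T=u^{\rm T}Z$ have density $g_T$ and distribution function $F$, and put $m(t)=E(Z\mid T=t)$. Both $g_T$ and $m$ are continuous by condition 5.

*Step 1: prescribed margins.* For $s\in(0,1)$, put $a=F^{-1}(1-s)$ and $b=F^{-1}(s)$. Take $\mu_{-1}=0$ and
$$\mu_1=\Delta=E(Z\mid T>a)-E(Z\mid T<b).$$
The number $D=D(s)=u^{\rm T}\Delta$ exceeds $a-b$, and it decreases continuously from $\infty$ to 0 as $s$ increases.

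Let $f$ be the affine function of $u^{\rm T}x$ that equals $-1$ at $a$ and $1$ at $b+D$. The event $\{f<1\}$ in the positive class and the event $\{f>-1\}$ in the negative class both have probability $s$. The conditional mean of $X$ is the same on both. By lemma 1(b), $f$ is the target.

Put $c_\pm=(a+b\pm D)/2$. The error
$$\tfrac12\Pr(v^{\rm T}Z>c)+\tfrac12\Pr(v^{\rm T}Z\le c-v^{\rm T}\Delta)$$
must then be stationary at $(v,c)=(u,c_+)$. Under condition 5, $\Pr(v^{\rm T}Z\le c)$ is continuously differentiable, with $v$-gradient $-g_T(c)m(c)$ at $v=u$. Hence
$$g_T(c_+)=g_T(c_-),\qquad m(c_+)-m(c_-)=\Delta.\tag{13}$$

*Step 2: symmetry.* For $D>0$, the function $y\mapsto g_T(y+D/2)-g_T(y-D/2)$ has a unique zero $M(D)$. It is positive before this zero and negative after it. The function $M$ is continuous and tends to the mode $t_0$ as $D\to0$. By (13),
$$M\{D(s)\}=\{F^{-1}(s)+F^{-1}(1-s)\}/2.\tag{14}$$
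The right-hand side is unchanged when $s$ is replaced by $1-s$. So $M(D)\to t_0$ as $D\to\infty$ also.

Suppose that $M^*=\sup M>t_0$. Then $M^*$ is attained at some $D(s)$. We have $g_T(M^*+x)\le g_T(M^*-x)$ for all $x>0$, with strict inequality for large $x$. Thus $\Pr(T>M^*+x)<\Pr(T<M^*-x)$ for all $x\ge0$. This contradicts (14) at $x=|a-b|/2$.

Likewise $\inf M=t_0$. So $M$ is constant and $T$ is symmetric. This holds for every $u$, and we may centre $Z$ so that $Z$ and $-Z$ have the same law.

*Step 3: linearity.* Now $m$ is odd and $b=-a$. The function $B(a)=E(T\mid T>a)$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$, with $B(a)>a$. By (13), each co-ordinate $m_j$ solves
$$h\{B(a)\}=E\{h(T)\mid T>a\},\qquad a\in\mathbb R.\tag{15}$$
So does $h(t)=t$.

For $v>0$, choose $c_v$ so that $h_v(t)=m_j(t)-c_vt$ satisfies $E\{h_v(T)I(T>v)\}=0$. For $0\le a\le v$, equation (15) gives
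$$|h_v\{B(a)\}|\le F(v)\max_{[0,v]}|h_v|.$$
The maximum of $|h_v|$ over $[0,B(v)]$ is therefore attained on $[0,B(0)]$. Hence
$$|m_j(t)-c_vt|\le\max_{[0,B(0)]}|m_j|+|c_v|B(0),\qquad0\le t\le B(v).$$
Taking $t=2B(0)$ shows that $c_v$ stays bounded as $v\to\infty$. For a limit point $c$, the odd function $h(t)=m_j(t)-ct$ is thus bounded.

Put $\rho(t)=h(t)/t$ for $t>0$, so that $\rho(t)\to0$ as $t\to\infty$. By (15),
$$\rho\{B(a)\}=\frac{E\{h(T)I(T>a)\}}{E\{T\,I(T>a)\}},$$
and the right-hand side is even in $a$. So $|\rho|$ attains its supremum at $B(a)$ for some $a\ge0$. There $\rho\{B(a)\}$ is an average of $\rho$ over $(a,\infty)$ with positive weights. Since $\rho$ vanishes at infinity, the supremum must be 0.

Thus $E(Z\mid u^{\rm T}Z)$ is linear for every $u$. Condition 5 gives finite variances, so $Z$ is elliptical by Eaton's theorem. ∎

### A.6. Proof of proposition 2

Let $f(x)=\alpha+\beta^{\rm T}x$ and $v(x)=r_f(x)(1,x)$. The function $v$ is continuous on $\Omega=\{f\ne\pm1\}$.

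Suppose that 0 is not interior to the convex hull of $v(\Omega)$. Then $r_f\ell\ge0$ on $\Omega$ for some non-zero affine $\ell$. Since $r_f>0$ on the half-space $\{f<-1\}$, $\ell$ is non-negative there, and so it is a function of $f$. On each hyperplane $\{f=t\}$ with $|t|<1$, the residual $r_f=\eta-(1-w)$ takes both signs, because $\theta$ and $\beta$ are linearly independent. Hence $\ell=0$, which is a contradiction.

So 0 is interior to the convex hull of finitely many $v(x_i)$, with $x_i\in\Omega$. For small $\tau$, it remains in the convex hull of the means of $v$ under the laws $N(x_i,\tau^2I)$. The corresponding mixture has $E\{v(X)\}=0$, and lemma 1(b) applies. ∎

### A.7. Proof of theorem 4

Let $g(t,z)$ now denote the density of $(T,R)$. Put $h=1/\sigma$, $s=\sigma(t-c)$ and $y=(1,z)$, and consider classifiers $(s+\gamma^{\rm T}y)/k$ with $k>0$. The stationarity equations are $\Psi=(\Psi_s,\Psi_y)=0$, where
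$$\Psi(k,\gamma,h)=E\iint\bigl\{G(s)I(s<kK-\gamma^{\rm T}y)-G(-s)I(s>-kK-\gamma^{\rm T}y)\bigr\}\binom sy g(c+hs,z)\,{\rm d}s\,{\rm d}z.$$
By remark 1 and dominated convergence, $\Psi$ and its derivatives in $(k,\gamma)$ are continuous, including at $h=0$.

At $\gamma=0$, the expectation of the expression in braces is an odd function $r_k(s)$, with $|r_k(s)|\le\Pr(kK>|s|)+G(-|s|)$. For $l=1,3$, Fubini's theorem gives
$$M_l(k):=\int s^lr_k(s)\,{\rm d}s=\frac2{l+1}E\bigl[\{(kK)^{l+1}-\xi^{l+1}\}I(\xi<kK)\bigr].$$
We have $M_1(0)<0$, $M_1'(k)=2kE\{K^2G(kK)\}>0$ and $M_1(k)\to\infty$ as $k\to\infty$. So (3) defines $\kappa$ uniquely, and $\Psi(\kappa,0,0)=0$.

Differentiating the limits of integration shows that the Jacobian at $(\kappa,0,0)$ is block diagonal. Its blocks are
$$M_1'(\kappa)g_T(c)\quad\text{and}\quad-2\Pr(\xi<\kappa K)\Sigma,\qquad\text{where }\Sigma=\int yy^{\rm T}g(c,z)\,{\rm d}z.$$
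Both are non-singular. For small $h$, the implicit function theorem gives an isolated zero $(\kappa_\sigma,\gamma_h)\to(\kappa,0)$. By convexity it corresponds to the unique minimizer. The same theorem gives $k_h\to\kappa$ with $\Psi_s(k_h,0,h)=0$.

Put $q(t)=\int y\,g(t,z)\,{\rm d}z=g_T(t)(1,m(t))$. In what follows, functions of $t$ are evaluated at $c$. Since $r_k$ is odd, Taylor expansion gives, uniformly for $k$ near $\kappa$,
$$\begin{aligned}\Psi_s(k,0,h)&=M_1(k)g_T+\tfrac12h^2M_3(k)g_T''+o(h^2),\\ \Psi_y(k,0,h)&=hM_1(k)q'+\tfrac16h^3M_3(k)q'''+o(h^3).\end{aligned}$$
The remainders are controlled by dominated convergence and the fourth moments of $K$ and $\xi$. Eliminating $M_1(k_h)$ yields
$$\Psi_y(k_h,0,h)=\tfrac16h^3M_3(\kappa)\,v+o(h^3),\qquad v=q'''-3q'g_T''/g_T.$$
Now apply the mean value theorem between $(k_h,0)$ and $(\kappa_\sigma,\gamma_h)$. Since $C=M_3(\kappa)/\{12\Pr(\xi<\kappa K)\}$, we obtain
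$$\gamma_h=Ch^3\Sigma^{-1}v+o(h^3).$$
Write $v=(v_0,v_R)$. The last $p-1$ co-ordinates of $\Sigma^{-1}v$ are $(g_TV)^{-1}(v_R-mv_0)$, and the product rule gives
$$v_R-mv_0=g_Tm'''+3g_T'm''=(g_T^3m'')'/g_T^2.$$
Since $(\zeta_{0\sigma},\zeta_\sigma)=h\gamma_h$, this proves (4) and the bound on $\zeta_{0\sigma}$.

If $m$ is affine, the limit vanishes. Conversely, suppose that $C\ne0$ and that the limit vanishes for all $c$. Then $m_j''=a_j/g_T^3$ for constants $a_j$. If some $a_j\ne0$, Taylor's formula and $E|m_j(T)|<\infty$ imply that
$$\int_0^\infty E(T-t)_+\,g_T(t)^{-3}\,{\rm d}t<\infty.\tag{16}$$
Define $t_n$ by $\Pr(T>t_n)=2^{-n}$, and put $l_n=(t_{n+1}-t_n)/2$. On $[t_n,t_n+l_n]$ we have $E(T-t)_+\ge l_n2^{-n-1}$. By Jensen's inequality, the integral of $g_T^{-3}$ over this interval is at least $l_n^42^{3(n+1)}$.

Thus (16) gives $\sum_n4^nl_n^5<\infty$, and hence $\sum_nl_n<\infty$. This contradicts $t_n\to\infty$. So every $a_j$ is 0 and $m$ is affine. ∎
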